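# A Nearly Tight Work–Depth Trade-off for Parallel Block Methods on Smooth Weakly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polylogarithmic factor, how many parallel rounds block methods need on smooth, unconstrained, weakly convex problems with very many blocks. Let the curvature of the objective lie in $[-\ell,M]$, and let its curvature along block $i$ be bounded *from above* by $L_i$. Put $\Lambda=\sum_iL_i$, and let $\Delta$ bound the initial gap. With $P$ block gradients per round, a new hybrid random/deterministic scheme reduces the gradient of the Moreau envelope to $\varepsilon$, in mean square, within
$$O\Big(\big(\Lambda/P+\sqrt{\Lambda M/P}+\sqrt{\ell M}\big)\,\Delta/\varepsilon^2\Big)$$
expected rounds. Conversely, suppose that $\ell\le M\le\Lambda$, that $\varepsilon$ is small, and that the number and dimension of the blocks are polynomially large. Then no randomized method improves on this bound by more than a factor $O(\log^3(M\Delta/\varepsilon^2))$, even with greedy selection and block Hessians. In this class, when $M/\ell$ is large, no method has both the work of random sequential schemes and the depth of accelerated deterministic ones.

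## I. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x),\qquad x=(x_1,\dots,x_N),\tag{1}$$
where $F$ is smooth and nonconvex and the number $N$ of blocks is huge. Each of $P$ processors can examine one block per round.

Daneshmand, Facchinei, Kungurtsev and Scutari [1] proposed the hybrid random/deterministic method HyFLEXA for such problems, allowing also constraints and a convex nonsmooth term. They had two aims. One was to combine the advantages of random and deterministic schemes. The other was to permit any degree of parallelism, free of spectral-radius conditions. They proved almost sure convergence and left complexity aside. This leaves open how much parallelism is useful, and whether any hybrid can have both advantages.

Both advantages can be quantified. We use the notation of the abstract and count in units of $\Delta/\varepsilon^2$. Random sequential descent needs $O(\Lambda)$ block gradients [2], [5]. Accelerated deterministic methods need about $\sqrt{\ell M}$ iterations, each with a full gradient [9], [10]. An ideal hybrid would therefore need $\Lambda/P+\sqrt{\ell M}$ rounds. We show that the correct expression has a third term:
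$$B(P)\triangleq\frac{\Lambda}{P}+\sqrt{\frac{\Lambda M}{P}}+\sqrt{\ell M}.\tag{2}$$
Under the assumptions of Section II, our contributions are:

1. an algorithm that needs $O(B(P))$ rounds, whatever the value of $N$;
2. a lower bound for all randomized methods, which matches up to logarithms when the blocks are numerous and of high dimension;
3. a resulting trade-off between work (block queries) and depth (rounds).

We now compare these results with the literature.

**Contribution 1.** For this comparison let $L_i\equiv L\le\ell$ and $P\le N$. Mini-batch descent, analyzed as in [3], [4], needs $O(\Lambda/P+M)$ rounds, so its guaranteed speedup ends at the spectral threshold $P=\Lambda/M$. Asynchronous nonconvex schemes are studied in [6]. An accelerated mini-batch method [7], [8, Eq. (27)] inside a proximal-point loop [10] needs $N\ell/P+\sqrt{N\ell M/P}$ rounds, up to logarithms. The factor $N\ell$ arises because convexifying $F$ adds $\ell$ to every block constant.

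We replace $N\ell$ by $\Lambda$. The depth of the full-gradient method is then reached with $\Lambda/\ell$ processors instead of $N$. For example, if $L=M/N$, $\ell=M/\sqrt N$ and $P=\sqrt N$, both earlier bounds are of order $M$, while (2) is of order $MN^{-1/4}$. We claim no improvement when $\ell<L$.

**Contribution 2.** Lower bounds are known for parallel convex optimization [12], [13] and for sequential nonconvex optimization, including the order $\sqrt{\ell M}$ [14], [15]. Parallel Lipschitz weakly convex problems are treated in [16]. These works count whole gradients or subgradients. The limits on parallelism in [17] concern one asynchronous coordinate algorithm. To our knowledge, the middle term of (2) has not previously been shown necessary for arbitrary block methods.

**Contribution 3.** Write $\nu=\Lambda/M$. Up to logarithms, the best speedup in the worst case is
$$\min\Big\{P,\ \sqrt{\nu P},\ \nu\sqrt{M/\ell}\Big\}.$$
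Processors beyond the spectral threshold do help, but only at a square-root rate.

Section II defines the model. Section III presents the algorithm, Section IV the lower bounds, and Section V concludes. Proofs are in the Appendix.

## II. Problem Definition and Preliminaries

All unmarked norms are Euclidean. For a $C^1$ function $F$, put $D_F(y,x)=F(y)-F(x)-\nabla F(x)^T(y-x)$.

**Assumptions.** The constants $0<\ell\le M$, $L_i>0$ and $\Delta>0$ are known, and:

- **(A1)** $-\frac\ell2\|y-x\|^2\le D_F(y,x)\le\frac M2\|y-x\|^2$ for all $x,y$;
- **(A2)** $D_F(y,x)\le\frac{L_i}2\|y-x\|^2$ whenever $x$ and $y$ differ only in block $i$;
- **(A3)** $F(0)-\inf F\le\Delta$.

A2 is the usual block descent inequality, as in [8, Eq. (3)]. It is one-sided, and hence weaker than $L_i$-Lipschitz continuity of the block gradient. For instance, adding a smooth concave penalty to a convex loss increases $\ell$ but no $L_i$. Our upper bound holds under either condition. Our lower bound uses the one-sided form.

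**Stationarity.** As is standard for weakly convex problems [11], we use the gradient of the Moreau envelope:
$$\hat x=\arg\min_y\{F(y)+\ell\|y-x\|^2\},\qquad r(x)\triangleq2\ell(x-\hat x)=\nabla F(\hat x).\tag{3}$$
The problem in (3) is $\ell$-strongly convex, so $\|r(x)\|\le2\|\nabla F(x)\|$. Conversely, Nesterov's method [20] applied to (3) finds $x'$ with $\|\nabla F(x')\|\le2\|r(x)\|$ from $O(\sqrt{M/\ell}\,\log(2M/\ell))$ full gradients. The cost of this final step does not depend on $\varepsilon$.

**Parallel model.** In each round a method submits at most $P$ queries $(x,i)$. They may depend arbitrarily on earlier answers and on a random seed. Our algorithm uses only the answer $\nabla_iF(x)$.

The lower bounds allow a stronger answer: the germ at $x_i$ of the function $F(\cdot,x_{-i})$. It includes the function value and all derivatives with respect to block $i$. The model thus covers HyFLEXA with gradient or Newton approximants, under any random or greedy rule, if each inspected block counts as a query.

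## III. Algorithmic Framework

The algorithm follows a deterministic accelerated recursion on all blocks, but never computes it in full. The recursion acts blockwise, so any one block can be reconstructed from the corresponding blocks of past gradients. The actual iterate $Y^k$ moves by a *fresh* random sample of each deterministic increment, momentum included.

---

**Algorithm 1: Accelerated descent with resampled momentum**

**Data:** $\mu=\ell+90\Lambda/P$, $\;q=\lceil\sqrt{2+M/\mu}\,\rceil$, $\;p_i=\min\{1,PL_i/(2q\Lambda)\}$.

Let $\beta_k=\beta\triangleq\frac{q-1}{q+1}$ for $k<2q-1$, and $\beta_{2q-1}=0$. Set $c=0$.

Draw $j$ uniformly from $\{0,\dots,J-1\}$, where $J=\lceil32\mu\Delta/\varepsilon^2\rceil$.

**(S.1)** If $j$ epochs have been completed, return $c$. Otherwise set $x^0=y^0=Y^0=c$ and $k=0$.

**(S.2)** Form $\mathcal S^k$ by including each block $i$ independently with probability $p_i$.

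**(S.3)** For each $i\in\mathcal S^k$, query $\nabla_iF(Y^0),\dots,\nabla_iF(Y^k)$ in parallel. For $t=0,\dots,k$, compute block $i$ of
$$x^{t+1}=y^t-\frac{\nabla F(Y^t)+2\mu(y^t-c)}{\mu q^2},\qquad y^{t+1}=x^{t+1}+\beta_t(x^{t+1}-x^t).$$

**(S.4)** Set $Y_i^{k+1}=Y_i^k+(y_i^{k+1}-y_i^k)/p_i$ for $i\in\mathcal S^k$, and $Y_i^{k+1}=Y_i^k$ otherwise.

**(S.5)** Increase $k$ by one. If $k<2q$, go to (S.2). Otherwise end the epoch, set $c=Y^{2q}$, and go to (S.1).

---

**Theorem 1.** *Assume A1–A3. For every $P\ge1$ and $\varepsilon>0$, the output of Algorithm 1 satisfies $\mathbb E\|r(c)\|^2\le\varepsilon^2$. The expected number of rounds is at most*
$$128\,\big(3\mu+\sqrt{\mu M}\big)\,\Delta/\varepsilon^2=O\big(B(P)\,\Delta/\varepsilon^2\big).$$

*Proof.* See Appendix B.

By Markov's inequality, a fixed number of rounds of the same order gives $\|r(c)\|\le\varepsilon$ with probability at least $1/2$.

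**On the role of resampling.** A sparse step has a large Euclidean norm, so A1 says little about two consecutive actual iterates. Resampling makes the error $Y^k-y^k$ a martingale. We regard this error as a random translation of $F$, and apply A1 only to points that carry the same translation. The error is then charged to the $L_i$ and never to $\ell$. Virtual sequences are familiar from perturbed-iterate analysis [18]. Here the virtual and actual iterates need not be close.

## IV. Lower Bounds

Put $H=\lceil\log_2(M\Delta/\varepsilon^2)\rceil$. Below, $c_0>0$ is a sufficiently small absolute constant.

**Theorem 2.** *Let $0<\ell\le M\le\Lambda$, $\Delta>0$, $P\ge1$ and $\varepsilon\le\varepsilon_0(\ell,M,\Delta)$. Let $N$ exceed a fixed polynomial in $P$, $\Lambda/M$, $M/\ell$ and $M\Delta/\varepsilon^2$. Let the common block dimension $d$ exceed a fixed polynomial in $N$ and these quantities. Consider any randomized method that uses at most*
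$$c_0\,\frac{B(P)\,\Delta}{H^3\,\varepsilon^2}$$
*rounds. There is a $C^2$ function satisfying A1–A3, with $L_i=\Lambda/N$, on which its output $x$ has $\|r(x)\|>\varepsilon$ with probability at least $3/4$.*

*Proof.* See Appendix D.

**Corollary 3.** *Let $\ell,M,\Lambda,\Delta,\varepsilon$ be as in Theorem 2. Suppose a method achieves $\|r(x)\|\le\varepsilon$ with probability at least $1/2$ on every function satisfying A1–A3, for every number and size of blocks. If it uses at most $W$ queries, distributed arbitrarily over $T$ rounds, then*
$$W\,T=\Omega\Big(\frac{\Lambda M}{H^6}\,\frac{\Delta^2}{\varepsilon^4}\Big).$$

*Proof.* See Appendix E.

Algorithm 1 attains this product, up to the logarithm, for all $\Lambda/M\le P\le\Lambda/\ell$. In particular, reaching the depth of the deterministic method costs about $\sqrt{M/\ell}$ times the work of the random one.

**On the choice of the stationarity measure.** The final step described in Section II has a cost that depends on $N$. Some such dependence is necessary if one wants a small gradient at the output itself, and also wants to profit from $\ell\ll M$.

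**Proposition 4.** *In the setting of Theorem 2, consider any method that uses at most $c_0M\Delta/(H^3\varepsilon^2)$ rounds. On some function of the class, its output has $\|\nabla F(x)\|>\varepsilon$ with probability at least $3/4$.*

*Proof.* See Appendix E.

**On the hard function.** For the middle term of (2), the function has a long descent direction spread over all blocks. It is a smoothed maximum of many pieces, and the gradient of each piece is this direction plus a large, independent disturbance.

In a maximum of linear pieces, a method could make many pieces tie. One query would then average out their disturbances. We prevent this with separable concave terms whose weights follow a dyadic pattern. They leave only $O(H^2)$ tied pieces at any reachable point, and their curvature is negligible in A1 when $N$ is large.

## V. Conclusions

Under A1–A3, with $M\le\Lambda$ and $\varepsilon$ small, expression (2) gives the dimension-free parallel complexity of block methods up to $O(H^3)$. It identifies the range of processors in which hybrid schemes gain, and the extra work that this gain requires.

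The lower bound is not claimed for scalar blocks, or for the smaller class in which the $L_i$ are two-sided Lipschitz constants. The algorithm does not cover the constraints and the nonsmooth term of [1].

## Appendix

### A. On the random sampling

**Lemma 5.** *Under A2, let $\xi$ have independent, zero-mean, finitely valued blocks. Then*
$$\mathbb EF(x+\xi)\le F(x)+\tfrac12\sum_iL_i\,\mathbb E\|\xi_i\|^2.$$

*Proof.* Add the blocks one at a time and apply A2. Each linear term has mean zero by independence. ∎

### B. Proof of Theorem 1

Condition on the starting point $c$ of an epoch. Define
$$\varphi_k(x)=F(x+Y^k-y^k)+\mu\|x-c\|^2.$$
This function is $\mu$-strongly convex, and its curvature is at most $M+2\mu\le\mu q^2$. Also $x^{k+1}=y^k-\nabla\varphi_k(y^k)/(\mu q^2)$. Hence, for every $u$,
$$\varphi_k(x^{k+1})+\frac{\mu q^2}2\|x^{k+1}-u\|^2\le\varphi_k(u)+\frac{\mu(q^2-1)}2\|y^k-u\|^2.\tag{4}$$

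*Sampling error.* The vectors $x^{k+1}$ and $y^{k+1}$ are determined before $\mathcal S^k$ is drawn. Given the past, the increment of $Y^k-y^k$ has independent zero-mean blocks. Moreover $L_i(1-p_i)/p_i\le2q\Lambda/P$. By Lemma 5, every $u$ determined before that draw satisfies
$$\mathbb E\varphi_{k+1}(u)\le\mathbb E\varphi_k(u)+e_k,\qquad e_k\triangleq\frac{q\Lambda}P\,\mathbb E\|y^{k+1}-y^k\|^2.\tag{5}$$
Put $s^k=x^{k+1}-x^k$ and $s^{-1}=0$, and define
$$\Sigma=\sum_{k<2q}\mathbb E\|s^k\|^2,\qquad e=\sum_{k<2q}e_k,\qquad \mathcal D=F(c)-\mathbb E\varphi_{2q}(x^{2q}).$$
Since $y^{k+1}-y^k=(1+\beta_k)s^k-\beta s^{k-1}$, we have $e\le9q\Lambda\Sigma/P\le\mu q\Sigma/10$.

Take $u=x^k$ in (4), apply (5) at $x^{k+1}$, and sum over $k$. Since $1-\beta^2\ge1/q$, this gives $\mu q\Sigma/2\le\mathcal D+e$. The last two estimates imply
$$e\le\mathcal D/4.\tag{6}$$

*Contraction.* Let $u^*$ minimize $\varphi_0$, and put $g=F(c)-\varphi_0(u^*)$. Let $\theta=1/q$ and $z^k=x^k+(q-1)s^{k-1}$. For $u=(1-\theta)x^k+\theta u^*$,
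$$x^{k+1}-u=\theta(z^{k+1}-u^*),\qquad y^k-u=\theta\,\frac{\theta(x^k-u^*)+(z^k-u^*)}{1+\theta}.$$
Insert these identities in (4), and use convexity of the squared norm and strong convexity of $\varphi_k$. The terms in $\|x^k-u^*\|^2$ cancel, leaving
$$\varphi_k(x^{k+1})+\tfrac\mu2\|z^{k+1}-u^*\|^2\le(1-\theta)\big[\varphi_k(x^k)+\tfrac\mu2\|z^k-u^*\|^2\big]+\theta\varphi_k(u^*).$$
Define
$$A_k=\mathbb E\big[\varphi_k(x^k)+\tfrac\mu2\|z^k-u^*\|^2\big]-\varphi_0(u^*)-\sum_{t<k}e_t.$$
Applying (5) at $x^{k+1}$ and at $u^*$ gives $A_{k+1}\le(1-\theta)A_k$. Strong convexity gives $A_0\le2g$, and $(1-\theta)^{2q}\le1/7$. Therefore $g-\mathcal D-e\le2g/7$, and (6) yields $\mathcal D\ge g/2$. Since $y^{2q}=x^{2q}$, we have $F(Y^{2q})\le\varphi_{2q}(x^{2q})$. Thus
$$\mathbb EF(Y^{2q})\le F(c)-g/2.\tag{7}$$

*Conclusion.* Strong convexity in (3) gives $F(\hat c)\le F(c)-\frac{3\ell}2\|\hat c-c\|^2$. By A1, for $t\in[0,1]$,
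$$F(c+t(\hat c-c))\le F(c)-t\ell\|\hat c-c\|^2.$$
Taking $t=\ell/(2\mu)$ shows that $g\ge\|r(c)\|^2/(16\mu)$. Summing (7) over $J$ epochs, the output satisfies $\mathbb E\|r(c)\|^2\le32\mu\Delta/J\le\varepsilon^2$.

Step (S.3) makes at most $2q\sum_ip_i\le P$ queries in expectation, so it takes at most two rounds in expectation. There are at most $32\mu\Delta/\varepsilon^2$ epochs of $2q$ steps each, and $q\le3+\sqrt{M/\mu}$. ∎

### C. On smoothed maxima and ties

Fix an integer $k\ge3$ and a width $\gamma>0$. For a vector $v$ with at most $2^k$ entries, let $\operatorname{smax}_\gamma(v)$ be the unique solution $s$ of
$$\sum_t\big(1+(v_t-s)/\gamma\big)_+^k=1.$$
Call entry $t$ *live* if $v_t\ge\max v-\gamma$.

**Lemma 6.** *The function $\operatorname{smax}_\gamma$ is $C^2$ and has the following properties.*

1. *It is at least $\max v$, with equality when only one entry is live.*
2. *Locally it depends only on the live entries, and its gradient is a probability vector.*
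3. *For all $u$, $\;0\le u^T\nabla^2\operatorname{smax}_\gamma(v)\,u\le16k\|u\|_\infty^2/\gamma$.*

*Proof.* Put $a_t=(1+(v_t-s)/\gamma)_+$, which lies in $[0,1]$. This gives the first claim, and shows that $a_t$ vanishes near $v$ if $t$ is not live. Implicit differentiation in the direction $u$ gives
$$s'=\frac{\sum_ta_t^{k-1}u_t}{\sum_ta_t^{k-1}},\qquad s''=\frac{k-1}\gamma\,\frac{\sum_ta_t^{k-2}(u_t-s')^2}{\sum_ta_t^{k-1}}.$$
The denominator is at least $1$. Hölder's inequality gives $\sum_ta_t^{k-2}\le4$. ∎

Let $m=2^H$. For $1\le t\le m$, let $2^{v(t)}$ be the largest power of two dividing $t$, and put
$$\kappa_t=1-v(t)/H\in[0,1].$$
For $t<m$ put $t^+=t+2^{v(t)}$. Then $t^+\le m$ and $\kappa_{t^+}\le\kappa_t-1/H$. Each index equals $t^+$ for at most $H$ values of $t$.

**Lemma 7 (Few ties).** *Given $\eta>0$ and finitely many vectors $z_i\in\mathbb R^m$, define*
$$\psi_t=\sum_i\Big[(1+\kappa_t)\min_{s\ge t}z_{i,s}-\kappa_t\max_{s\ge t}z_{i,s}\Big]-\eta t.$$
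*Let $\mathcal B\subseteq\{1,\dots,m-1\}$ and $b\ge0$. Suppose that $\psi_s\le\psi_t+b\eta$ whenever $t\in\mathcal B$ and $s\in\mathcal B\cup\{t^+\}$. Then $|\mathcal B|\le H(H+1)+3Hb$.*

*Proof.* Write $\psi_t=a_t-\kappa_tR_t-\eta t$, where $a_t$ is the sum of the minima and $R_t$ is the sum of the ranges. The sequence $R_t$ is nonnegative and nonincreasing. For $s\ge t$ we have $a_t\le a_s\le a_t+R_t$.

Let $t\in\mathcal B$ and $t^*=\max\mathcal B$. Then
$$-b\eta\le\psi_{t^*}-\psi_t\le2R_t-\eta(t^*-t),\qquad b\eta\ge\psi_{t^+}-\psi_t\ge R_t/H-\eta2^{v(t)}.$$
Eliminating $R_t$ gives $t^*-t\le2H\,2^{v(t)}+3Hb$. Integers with $v(t)=v$ are $2^{v+1}$ apart, so $\mathcal B$ contains at most $1+H+3Hb/2^{v+1}$ of them. Sum over $v=0,\dots,H-1$. ∎

### D. Proof of Theorem 2

We borrow three devices: the maximum with decreasing offsets of [12], the soft projection of [14], and the conditional rotation invariance used in [19].

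Put $\nu=\Lambda/M$ and $K=M/\ell$. Steps 1–4 treat $P\ge\nu$. Set
$$(\alpha,\sigma)=\begin{cases}(1,\sqrt{P/\nu}),&\nu\le P\le\nu K,\\ (0,\sqrt K),&P>\nu K.\end{cases}$$
In both cases $B(P)\le3M/\sigma$, $\;1\le\sigma\le\sqrt K$ and $\alpha P\le\nu\sigma^2$.

With an absolute constant $C_0\ge1$ fixed in Step 1, define
$$\Gamma=H^2\sigma,\quad\eta=H\Gamma\nu,\quad D=\frac{\Lambda\Delta}{25C_0\varepsilon^2},\quad T=\Big\lfloor\frac D{8\eta}\Big\rfloor,\quad\delta=\frac1{48mPT}.$$
Choose $\varepsilon_0$ so that $H\ge2$ and $D\ge24\nu K^2H^3$ for all $\varepsilon\le\varepsilon_0$. This choice depends only on $\ell,M,\Delta$. Then $1\le T<m$ and
$$T\ge\frac{M\Delta}{400\,C_0H^3\sigma\varepsilon^2}.$$
It therefore suffices to defeat methods with $T$ rounds. Take $N\ge64\Gamma\nu^2K^2/\delta^2$. In particular, $N\ge2PT$ and $N\ge\nu KH\Gamma/\delta$.

**Step 1: The function.** For $y\in\mathbb R^d$ let
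$$\chi(y)=(1+\|y\|^2/\Gamma)^{-1/2},\qquad h(y)=\Gamma\big(\chi(y)^{-1}-1\big),\qquad\pi(y)=\nabla h(y)=\chi(y)\,y.$$
Direct computation gives
$$\|\pi\|\le\sqrt\Gamma,\qquad h\ge\tfrac12\|\pi\|^2,\qquad\chi^2=1-\|\pi\|^2/\Gamma,\qquad\nabla^2h=\chi\,(I-\pi\pi^T/\Gamma).$$
Thus $\pi$ is $1$-Lipschitz. Also $\|\nabla^3h\|=O(\Gamma^{-1/2})$.

Let $U_1,\dots,U_N\in\mathbb R^{d\times(m+1)}$ be independent, uniformly random matrices with orthonormal columns. With $e_0,\dots,e_m$ the standard basis, put
$$w_s=\alpha e_0+\sqrt\Gamma\,e_s,\qquad\zeta_i=U_i^T\pi(x_i),\qquad z_{i,s}=w_s^T\zeta_i\quad(1\le s\le m).$$
Using Lemma 6 with $k=H+1$, define
$$\phi_t(z)=-(1+\kappa_t)\operatorname{smax}_{\delta/4}\big(-z_s-(s-t)\delta\big)_{s\ge t}-\kappa_t\operatorname{smax}_{\delta/4}\big(z_s-(s-t)\delta\big)_{s\ge t},$$
$$f_t(x)=\sum_{i=1}^N\big[h(x_i)+\phi_t(z_i)\big]-\eta t,\qquad F=\operatorname{smax}_{\eta/4}(-D,f_1,\dots,f_m).$$

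Each $\phi_t$ is concave, with $\|\nabla\phi_t\|_1\le3$ and $|u^T\nabla^2\phi_t\,u|=O(H/\delta)\|u\|_\infty^2$. By the chain rule and separability,
$$\|\nabla_if_t\|\le6\sqrt\Gamma,\qquad-O(H\Gamma/\delta)\,I\preceq\nabla^2f_t\preceq O(1)\,I.\tag{8}$$
The outer smoothed maximum adds a positive semidefinite term to the Hessian. This term is $O(H\Gamma/\eta)=O(1/\nu)$ on a unit vector within one block, and $O(N/\nu)$ on any unit vector. Also $F(0)=-\eta$ and $F\ge-D$. Hence, for a large absolute $C_0$, assumptions A1–A3 hold with
$$(\ell,M,L_i,\Delta)\quad\text{replaced by}\quad\Big(\frac{C_0N}{\nu K},\ \frac{C_0N}\nu,\ C_0,\ D\Big).$$

Choose $a,b>0$ with $ab^2C_0N=\Lambda$ and $ab\sqrt N/5=\varepsilon$. Then $aD=\Delta$, so $x\mapsto aF(bx)$ has the parameters required by the theorem. It remains to prove that the output has $\|r(x)\|>\sqrt N/5$ for the unscaled $F$.

**Step 2: What a method can learn.** We give the method extra information in each round, in two stages.

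1. It receives $U_j^Tx_j$ for every submitted point $x$ and every block $j$. This determines all $z_j$ and all $f_t(x)$.
2. For each query $(x,i)$, it then receives $U_iw_s$ for every $s$ that is live in one of the two maxima in $\phi_t(z_i)$, for some live $f_t$.

By Lemma 6 these data determine the requested germs. The output is treated as one more submitted point.

Let $I_i$ be the set of $s$ for which $U_iw_s$ was revealed in earlier rounds. Call block $i$ *unread* if $I_i=\emptyset$. At most $PT$ blocks are ever read. Define
$$\omega(x)^2=\sum_i\operatorname{dist}\big(\zeta_i,\operatorname{span}\{w_s:s\in I_i\}\big)^2.$$
The function $\omega$ is $1$-Lipschitz. We claim that, with probability at least $3/4$, every submitted point satisfies
$$\omega(x)\le\omega_0\triangleq\delta/(4\sqrt{\Gamma N}).\tag{9}$$

Process the at most $Q=PT+1$ points in order. Let $V_i$ be the span of the earlier vectors $x_i$ and of the revealed vectors $U_iw_s$. Its dimension is at most $Q+m$.

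Each observation is a linear function of one $U_i$, chosen from the seed and the previous observations. By induction, the conditional law of $U_i$ is uniform on the matrices consistent with these observations. It is therefore invariant under orthogonal maps that fix $V_i$ pointwise.

Whenever $x_i\notin V_i$, record its normalized component $u$ orthogonal to $V_i$. Invariance gives $\mathbb E\|U_i^Tu\|^2\le(m+1)/(d-Q-m)$. Let $\rho_i^2$ be the sum of $\|U_i^Tu\|^2$ over the vectors recorded in block $i$. For polynomially large $d$, Markov's inequality gives $\sum_i\rho_i^2\le\omega_0^2/(4\Gamma)$ with probability at least $3/4$.

On this event, write $\pi(x_i)=y+U_iw$, where $y$ is a combination of recorded vectors and $w\in\operatorname{span}\{w_s:s\in I_i\}$. The recorded vectors are orthonormal, so $\|U_i^Ty\|\le\rho_i\|y\|$. Moreover
$$\sqrt\Gamma\ge\|(I-U_iU_i^T)y\|\ge\|y\|/2.$$
Hence $\|\zeta_i-w\|\le2\rho_i\sqrt\Gamma$, which proves (9). The rest of the argument is deterministic on this event.

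**Step 3: Each query reveals few vectors.** Let $x$ be any point with $\sqrt\Gamma\,\omega(x)\le\delta/4$. For $s\notin I_i$ we have $|z_{i,s}-\alpha\zeta_{i,0}|\le\delta/4$. This has three consequences.

(a) Among the indices outside $I_i$, only the least $s\ge t$ can be live in $\phi_t(z_i)$.

(b) If $I_i$ contains no index $s\ge t$, then $\phi_t(z)=z_t$ near $z_i$.

(c) Let $\psi_t$ be as in Lemma 7, formed from the read blocks. For a number $C(x)$ independent of $t$,
$$|f_t(x)-C(x)-\psi_t-d_t|\le3m\delta PT\le\eta/16,\tag{10}$$
where
$$d_t=\sqrt\Gamma\sum_{i\text{ unread}}\zeta_{i,t},\qquad\sum_td_t^2\le\Gamma N\omega(x)^2.$$

For (c), use (b) on the unread blocks. On a read block, the offsets and the smoothing change each maximum by at most $m\delta$. The bound on the $d_t$ is the Cauchy–Schwarz inequality.

At a submitted point, (9) gives $|d_t|\le\eta/16$. By (10), every live $f_t$ satisfies $\psi_s\le\psi_t+\eta$ for all $s$. Lemma 7 then bounds the number of live pieces by
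$$H(H+1)+3H+1\le4H^2.\tag{11}$$
By (a), each query adds at most $4H^2$ indices.

Next, $I_i\subseteq\{1,\dots,j\}$ after $j$ rounds. Suppose this holds for some $j<T$. By (b), at a point submitted in the next round and for $t>j$,
$$f_t(x)=\sum_i\big[h(x_i)+\alpha\zeta_{i,0}\big]+\sqrt\Gamma\sum_i\zeta_{i,t}-\eta t.$$
The middle term has magnitude at most $\sqrt{\Gamma N}\,\omega_0\le\eta/16$. Thus no $f_t$ with $t>j+1$ is live. By (a), no index above $j+1$ is revealed, which completes the induction.

**Step 4: The output is not stationary.** Let $x$ be the output. A vector $w=\sum_{s\in I_i}c_sw_s$ has $\|w\|^2\ge\Gamma\sum_sc_s^2$. Its zeroth coordinate therefore has magnitude at most $\sqrt{|I_i|/\Gamma}\,\|w\|$.

Apply this to the projection of $\zeta_i$ on that span, and use $h\ge\|\pi\|^2/2$, (b) and (9). Since $\sum_i|I_i|\le4H^2PT$ and $\alpha P\le\nu\sigma^2$,
$$f_{T+1}(x)\ge-\frac\alpha{2\Gamma}\sum_i|I_i|-\sqrt{2\Gamma N}\,\omega_0-\eta(T+1)\ge-4\eta T\ge-D/2.\tag{12}$$

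Suppose that $\|r(x)\|\le\sqrt N/5$. By (3), $\|\hat x-x\|\le\nu K/\sqrt N$. Hence
$$\omega(\hat x)\le2\nu K/\sqrt N\le\delta/(4\sqrt\Gamma),$$
so (a)–(c) hold at $\hat x$. By (8) and (12),
$$f_{T+1}(\hat x)\ge-D/2-6\sqrt\Gamma\,\nu K\ge-3D/4.$$
The entry $-D$ is therefore not live. Thus $\nabla F(\hat x)=\sum_t\lambda_t\nabla f_t(\hat x)$ for a probability vector $\lambda$ on the live pieces. Put $\bar w=\sum_t\lambda_tw_t$. We claim that
$$\|\bar w\|^2=\alpha+\Gamma\|\lambda\|^2\ge1/8.\tag{13}$$

This is clear if $\alpha=1$. If $\alpha=0$, then $K=\sigma^2$. Call $t$ *bad* if $|d_t|>\eta\sigma$ at $\hat x$. By (c), the number of bad indices is at most
$$4\Gamma\nu^2K^2/(\eta\sigma)^2=4\Gamma/H^6.$$
From the live indices discard $m$, and every $t$ for which $t$ or $t^+$ is bad. This removes at most $1+4(H+1)\Gamma/H^6\le\Gamma$ indices. By (10), those remaining satisfy Lemma 7 with $b=3\sigma$, so they number at most $H(H+1)+9H\sigma\le6\Gamma$. Hence $\|\lambda\|^2\ge1/(7\Gamma)$, and (13) follows.

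On an unread block, write $\pi=\pi(\hat x_i)$ and $\chi=\chi(\hat x_i)$. By (b),
$$\nabla_iF(\hat x)=\big(1-\chi\,\pi^TU_i\bar w/\Gamma\big)\pi+\chi\,U_i\bar w,\qquad|\pi^TU_i\bar w|\le\delta/2.$$
Using $\chi^2\ge1-\|\pi\|^2$, (13) and $\delta\le1/192$, we obtain
$$\|\nabla_iF(\hat x)\|^2\ge\tfrac14\|\pi\|^2+\tfrac18\big(1-\|\pi\|^2\big)-2\delta\ge\tfrac1{10}.\tag{14}$$
At least $N/2$ blocks are unread. So $\|r(x)\|^2=\|\nabla F(\hat x)\|^2\ge N/20$, a contradiction.

The method thus fails with probability at least $3/4$ over its seed and the $U_i$. By averaging, it does so for some fixed choice of the $U_i$.

**Step 5: The case $P<\nu$.** Here $B(P)\le3\Lambda/P$. Keep $D$, and set $\Gamma=1$, $\delta=1/192$ and $T=\lfloor D/(2P)\rfloor$. Take $N\ge2PT+64\nu^2K^2/\delta^2$. With independent uniform unit vectors $a_i$ and $k=3$, let
$$f(x)=\sum_i\big[h(x_i)+a_i^T\pi(x_i)\big],\qquad F=\operatorname{smax}_\nu(-D,f).$$
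Now $F(0)=0$, and the curvature bounds and scaling of Step 1 apply as before. Let a query to block $i$ reveal $a_i$. Step 2, with $U_i=a_i$, gives (9).

Each read block contributes at least $-1/2$ to $f$, and the unread blocks together contribute at least $-1$. So the output has $f(x)\ge-D/4-1$. If $\|r(x)\|\le\sqrt N/5$, then
$$f(\hat x)\ge-D/4-1-2\nu K>-D+\nu,$$
and $-D$ is not live. Estimate (14), with $a_i$ in place of $U_i\bar w$, gives the same contradiction. ∎

### E. Proofs of Corollary 3 and Proposition 4

For Corollary 3, delete empty rounds, so that we may assume $T\le W$. With $P=\lceil W/T\rceil\le2W/T$ processors, the method can be simulated in at most $2T$ rounds. Theorem 2 gives
$$2T\ge c_0\sqrt{\Lambda M/P}\;\Delta/(H^3\varepsilon^2).$$
Squaring proves the claim. ∎

For Proposition 4, use Steps 1–3 of Appendix D with $\alpha=0$ and $\sigma=1$, for any $P$. Then $T=\Omega(M\Delta/(H^3\varepsilon^2))$. By (12), the entry $-D$ is not live at the output $x$. By (11), at most $4H^2=4\Gamma$ pieces are live there. Hence (13) and (14) hold at $x$ itself, and $\|\nabla F(x)\|^2\ge N/20$ before rescaling. ∎
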